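# On Efficiency of Semi-Parametric Maximum Likelihood Estimators for Gamma Degradation Data with Close Inspections

Claude

*Autonomous unpublished manuscript*

**Summary:** Degradation is often modelled by a gamma process with an unknown nondecreasing shape function and an unknown rate. We study the maximum likelihood estimator (MLE) of the rate when successive inspections can be close together. Suppose that each unit has boundedly many inspections, some units are inspected at the end of the test, and a Lipschitz least favourable direction exists. Suppose also that a gap shorter than $s$ covers any given time with probability $O(s^{1+\gamma})$, where $0<\gamma<2$. We prove that the MLE differs from its efficient linear approximation by $O_p\{(\log n/n)^{\gamma/(1+\gamma)}\}$, so it is efficient when $\gamma>1$. This threshold is sharp. For $\gamma\le1$, sufficiently long runs of equally spaced inspections produce an upward bias of order at least $n^{-\gamma/(1+\gamma)}$, provided the shape function and the least favourable direction have continuous positive derivatives. We construct such designs. Under them the MLE is inefficient for $\gamma=1$ and is not root-$n$ consistent for $\gamma<1$, although the model is correct, the log-likelihood is concave and an efficient estimator exists.

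**Key words:** asymptotic bias, degradation data, semi-parametric efficiency, shape constraint

## 1. Introduction

Panel count data, interval-censored data and degradation data all record a process at finitely many inspection times. Their semi-parametric models combine a Euclidean parameter with a nondecreasing function $\Lambda$. Wang, Ye and Cao (2021) gave one algorithm for the MLE in all three settings. They took the large sample theory as established, and one of their aims was to make bootstrap intervals affordable. The value of this programme depends on whether the exact maximizer is a good estimator.

For panel count and interval-censored data there is strong evidence that it is. Huang and Wellner (1997), Wellner and Zhang (2007) and Zeng, Mao and Lin (2016) obtained root-$n$ normal limits for regression coefficients, assuming that successive inspections are separated by a fixed positive distance. Geskus and Groeneboom (1999) proved efficiency for smooth functionals under interval censoring without this separation, which suggests that the assumption is only technical. Likelihood methods for the gamma degradation model were developed by Wang (2009) and Ye et al. (2014). We know of no result on the efficiency of the rate estimator in that model without separation.

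This paper shows that separation matters for degradation data. A short gap between inspections rarely contains an event, so it usually says little about a counting process. A gamma increment over a gap of any length, however, determines the increment of $\Lambda$ to within a random factor. The MLE fits these increments, and the resulting errors need not average out.

We identify the critical frequency of short gaps. Below it, the MLE is efficient for every design satisfying our conditions. At it and above it, there are designs for which the MLE is biased at first order. The critical case is that of a bounded joint density for successive inspection times.

The phenomenon is related to the incidental parameter bias of Neyman and Scott (1948), and to the suboptimal rates of minimum contrast estimators in large classes found by Birgé and Massart (1993). Here, however, the units are independent and identically distributed under a fixed law, and the only nuisance parameter is one monotone function of one variable. Our main tool is an exact identity that splits the error into an efficient term, three terms of known sign, and fluctuation terms. Equal spacing makes the main fluctuation term telescope.

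Section 2 describes the model. Section 3 states the main results, and Section 4 applies them to inference. Section 5 lists what remains open. The proofs are in the Supplementary Materials that follow it.

## 2. Preliminaries

### 2.1 *The gamma degradation model*

We observe $n$ independent and identically distributed units. A unit has a degradation path $Y$ with $Y(0)=0$. It is inspected at times $0<T_1<\cdots<T_K\le\tau$ that are independent of $Y$, and $K=0$ is allowed. The law of these times is the *design*. With $T_0=0$, the intervals $e=(T_{j-1},T_j]$ are the unit's *gaps*. We write $\Delta_eg$ for the increment of a function $g$ over $e$.

Given the times, the increments $y_e=\Delta_eY$ are independent gamma variables with shape $\Delta_e\Lambda$ and rate $\theta$. Up to a constant, the log-likelihood is

$$
\ell(\theta,\Lambda)=\sum_e\{\Delta_e\Lambda\,\log(\theta y_e)-\log\Gamma(\Delta_e\Lambda)-\theta y_e\},
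$$

where the sum is over all gaps in the sample. The MLE $(\hat\theta,\hat\Lambda)$ maximizes $\ell$ over $\theta>0$ and nondecreasing right-continuous step functions that vanish at zero and jump only at inspection times. The function $\ell$ is strictly concave in these parameters.

### 2.2 *The efficient score*

Let $(\theta_0,\Lambda_0)$ be the true value. Put $d_e=\Delta_e\Lambda_0$, and let $\psi$ be the digamma function. For a function $h$ with $h(0)=0$, define

$$
S(h)=\sum_e\big[d_e-\theta_0y_e+\Delta_eh\,\{\log(\theta_0y_e)-\psi(d_e)\}\big].
$$

Here, and whenever it follows $E$, the sum is over the gaps of one unit. The variable $S(h)$ is the score for $\log\theta$ plus the score for $\Lambda$ in direction $h$.

DEFINITION 1: The function $h$ is a *least favourable direction* if

$$
E\sum_e 1(t\in e)\{\psi'(d_e)\Delta_eh-1\}=0\qquad\text{for all }t\in(0,\tau]. \tag{1}
$$

Given the times, $\operatorname{var}(\log y_e)=\psi'(d_e)$ and $\operatorname{cov}(\theta_0y_e,\log y_e)=1$. Thus (1) says that $S(h)$ is orthogonal to the scores for $\Lambda$. The efficient information for $\log\theta$ is then

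$$
I=E\,S(h)^2=E\sum_e(d_e-\Delta_eh)>0 .
$$

Writing $S_i$ for the score of unit $i$, put

$$
B_n=\frac{\hat\theta}{\theta_0}-1-\frac1{nI}\sum_{i=1}^nS_i(h).
$$

The MLE is efficient exactly when $B_n=o_p(n^{-1/2})$.

## 3. Efficiency and Bias of the MLE

### 3.1 *General designs*

We use the following conditions.

(C1) The function $\Lambda_0$ is continuous and strictly increasing, $K$ is bounded, and $P(T_K=\tau)>0$.

(C2) For some $A<\infty$ and $\gamma\in(0,2)$, and for all $t$ and $s>0$, the probability that a unit has a gap $e\ni t$ with $d_e\le s$ is at most $As^{1+\gamma}$.

(C3) There is a least favourable direction $h$ whose increments are bounded in absolute value by a constant times those of $\Lambda_0$.

The last part of (C1) keeps $\hat\Lambda(\tau)$ bounded. Condition (C2) holds for every $\gamma$ under separation. It holds with exponent $\gamma$ if, on the time scale $\Lambda_0$, the left end and the length $d$ of short gaps have joint density $O(d^{\gamma-1})$. A bounded density therefore corresponds to $\gamma=1$. Condition (C3) is a regularity assumption on the efficient score.

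THEOREM 1: *Under (C1)–(C3), the MLE exists with probability tending to one, and*

$$
B_n=O_p\{(\log n/n)^{\gamma/(1+\gamma)}\}.
$$

*In particular, if $\gamma>1$, the MLE is efficient and $n^{1/2}(\hat\theta-\theta_0)\to N(0,\theta_0^2/I)$ in distribution.*

### 3.2 *Periodic inspection*

We next consider units that enter monitoring at a random age and are then inspected with their own period.

DEFINITION 2: Fix $0<\sigma<\tau$, $\gamma\in(0,1]$, $\pi\in(0,1)$ and an integer $J\ge2$. A design is *$J$-periodic* if it has the following form.

- With probability $\pi$ the unit is *monitored*. It draws a start $X$, uniform on $[2\sigma-\tau,\tau]$, and an independent period $D$ with density proportional to $D^{\gamma-1}$ on $(0,(\tau-\sigma)/J]$. It is inspected at those of $X,X+D,\ldots,X+JD$ that lie in $[\sigma,\tau]$.
- Otherwise the unit follows an arbitrary design whose gaps are bounded away from zero.

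THEOREM 2: *Fix $\gamma\in(0,1]$, $L\ge1$ and $0<\sigma<\tau$. There are $J_0$ and $c>0$, depending only on these numbers, with the following property. Suppose that the design is $J$-periodic with $J\ge J_0$, that (C1) holds, and that $\Lambda_0$ has a continuous derivative with values in $[1/L,L]$. Put $k=J(n\pi)^{1/(1+\gamma)}$.*

*(i) If a least favourable direction has a continuous derivative with values in $[1/L,L]$, then*

$$
P\{B_n\ge ck/(nI)\}\to1 .
$$

*(ii) Without any assumption on a least favourable direction, the functional*

$$
\Psi(\theta,\Lambda)=E\sum_e\Big[\{d_e\psi'(d_e)-1\}\Delta_e\Lambda+d_e\Big(\frac\theta{\theta_0}-\log\frac\theta{\theta_0}\Big)\Big]
$$

*satisfies, with probability tending to one,*

$$
\Psi(\hat\theta,\hat\Lambda)-\Psi(\theta_0,\Lambda_0)\ge\frac1n\sum_iS_i(\Lambda_0)+\frac{ck}n .
$$

The integer $J$ is fixed as $n$ grows, so $k/n$ has order $n^{-\gamma/(1+\gamma)}$. These designs satisfy (C2), and part (i) matches Theorem 1 up to the logarithm. In part (ii), $S(\Lambda_0)$ is the efficient influence function of $\Psi$. Hence, under every design covered by the theorem, the MLE is inefficient for some smooth functional. The next result shows that the extra hypothesis in part (i) can be met.

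THEOREM 3: *Let $\Lambda_0(t)=t$ and $[\sigma,\tau]=[2,3]$. For every $\gamma\in(0,1]$ and $J\ge2$, there is a $J$-periodic design satisfying (C1)–(C3) with a linear $h$ of slope in $[1/2,1]$. For this design with $J\ge J_0$, and for every $\theta_0$, the MLE $\hat\theta$ is inefficient if $\gamma=1$. If $\gamma<1$, then $n^{1/2}(\hat\theta-\theta_0)\to+\infty$ in probability.*

For $\gamma<1$ it is therefore better, asymptotically, to discard most of the data. Fitting a two-parameter gamma law to the observed values of $Y(\tau)$ already gives a root-$n$ consistent estimator of $\theta_0$.

## 4. Applications to Inference

### 4.1 *Confidence bounds*

Let $z_\alpha$ be the upper $\alpha$ point of the standard normal law. The Wald lower bound is $\hat\theta\{1-z_\alpha(n\hat I)^{-1/2}\}$, where $\hat I$ is any consistent estimator of $I$. The double-or-nothing bootstrap gives the units independent weights 0 or 2 with equal probability. Its percentile lower bound is the $\alpha$ quantile of the reweighted MLE.

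COROLLARY 1: *Under the conditions of Theorem 2(i), let $p_n$ be the probability that a given one of these lower bounds exceeds $\theta_0$. If $\gamma=1$, then $\liminf p_n>\alpha$. If $\gamma<1$, then $p_n\to1$.*

### 4.2 *An efficient alternative*

Under smoothness, the classical one-step construction (van der Vaart, 1998, Section 25.8) attains the bound for every $\gamma$. Let $\mathcal H$ consist of the functions $g$ with $g(0)=0$, $|g'|\le L$ and $L$-Lipschitz $g'$. Proceed as follows.

1. Maximize $\ell$ over $\theta\in[1/L,L]$ and $\Lambda\in\mathcal H$ with $\Lambda'\ge1/L$. Call the result $(\tilde\theta,\tilde\Lambda)$, and put $\tilde x_e=\Delta_e\tilde\Lambda$.
2. Let $\tilde h$ minimize $\sum_e\{\psi'(\tilde x_e)(\Delta_eg)^2-2\Delta_eg\}$ over $g\in\mathcal H$.
3. Return

$$
\bar\theta=\tilde\theta\left(1+\frac{\sum_e[\tilde x_e-\tilde\theta y_e+\Delta_e\tilde h\{\log(\tilde\theta y_e)-\psi(\tilde x_e)\}]}{\sum_e(\tilde x_e-\Delta_e\tilde h)}\right).
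$$

THEOREM 4: *Suppose that (C1)–(C3) hold, that $(\theta_0,\Lambda_0)$ is feasible in step 1, and that $h\in\mathcal H$. Then*

$$
\bar\theta/\theta_0-1=(nI)^{-1}\sum_iS_i(h)+O_p(n^{-2/3}).
$$

With $L$ large enough, this applies to the designs of Theorem 3.

## 5. Discussion

In the gamma degradation model, maximizing the likelihood under monotonicity alone can give a first-order bias. Since the log-likelihood is strictly concave, no better optimizer can remove it.

Several questions remain. We have not computed $J_0$ or removed the logarithm in Theorem 1. Condition (C3) is assumed in general and verified only for the designs of Theorem 3. Inverse Gaussian and Wiener degradation models are not covered. Finally, we do not decide whether the MLE is biased when short gaps arise from independent inspection times. Such gaps have the critical exponent $\gamma=1$, but Lemma 6 below relies on long runs of equal gaps.

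## Supplementary Materials

### A. *Notation and basic lemmas*

We may multiply the measurements by $\theta_0$ and use $\Lambda_0$ as the clock. In parts A–C we therefore take $\theta_0=1$ and $\Lambda_0(t)=t$, keeping the letters $\sigma,\tau$ for the transformed endpoints. We drop the subscript $e$ and write

$$
x=\Delta\Lambda,\qquad r=x/d,\qquad u=r-1,\qquad b=\theta-1,\qquad w=\Delta h/d .
$$

A bare $\sum f$ runs over the whole sample. Its mean for fixed $\Lambda$ is $\mathsf Mf$, and $\nu f=\sum f-\mathsf Mf$. Let $\mathcal L$ be the class of nondecreasing functions from $[0,\tau]$ to $[0,\tau+1]$ that vanish at zero. The abbreviation "whp" means "with probability tending to one".

Summing (C2) over dyadic ranges of $d$ gives

$$
\sup_t\,E\sum_e d^{-1}1(t\in e,\ d\le s)=O(s^\gamma). \tag{2}
$$

Integrating over $t$ shows that a unit has on average $O(s^\gamma)$ gaps with $d\le s$. It also follows that $\mathsf M|u|<\infty$ for $\Lambda\in\mathcal L$.

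A gamma variable of shape $d$ is the product of one of shape $1+d$ and an independent uniform variable raised to the power $1/d$. On an enlarged probability space we can thus write

$$
\log y=-\xi/d+\psi(1+d)+z. \tag{3}
$$

Given the times, all the $\xi$ and $z$ are independent, $\xi$ is standard exponential, and $z$ is centred with uniformly exponential tails.

We use three published results.

**(F1)** For every probability measure $Q$, the logarithm of the $L_2(Q)$ bracketing number of $\mathcal L$ at size $\epsilon$ is at most $C/\epsilon$, where $C$ depends only on $\tau$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

**(F2)** Say that $f$ has size $s$ if $E|f|^j\le j!\,s^2\beta^{j-2}/2$ for all $j\ge2$. Suppose that all members of a class have size $s$, and that for each $\epsilon$ the class is covered by $e^{H(\epsilon)}$ brackets whose widths have size $\epsilon$. Then, with probability at least $1-2e^{-t}$, all its centred sums over $n$ independent observations are bounded in absolute value by

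$$
C\Big\{n^{1/2}\int_0^sH(\epsilon)^{1/2}d\epsilon+(\beta+s)H(s)+s(nt)^{1/2}+\beta t\Big\}
$$

(Massart, 2007, Theorem 6.8).

**(F3)** For a Vapnik–Chervonenkis class of sets, whp every member has expected count at most twice its observed count plus $C\log n$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

LEMMA 1: *Let each unit supply at most one interval, with a scale $\lambda\in(0,\tau]$, a function $\phi$ and a mark $\zeta$. Suppose that all but the mark are determined by the unit's design variables, and that:*

- *$\phi$ is 1-Lipschitz and $|\phi(v)|\le|v|\wedge1$;*
- *$E(e^{|\zeta|/C_0}\mid\text{design})\le C_0$;*
- *an interval with $\lambda\le s$ is supplied with probability at most $as^\gamma$ for all $s$, where $0<\gamma<2$.*

*Put $v=\Delta(\Lambda-\Lambda_0)/\lambda$, $f=\zeta\phi(v)$, $V=\mathsf M(v^2\wedge1)$ and $k=(na)^{1/(1+\gamma)}$. For each fixed $B\ge1$, whp all $\Lambda\in\mathcal L$ satisfy*

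$$
|\nu f|\le C\{k+(kV)^{1/2}\},\qquad
|\nu\{f1(\lambda>B/k)\}|\le CB^{-(2-\gamma)/6}\{k+(kV)^{1/2}\}.
$$

*The constant $C$ depends only on $\gamma$, $\tau$ and $C_0$.*

*Proof.* First restrict $f$ to the shell $\delta<\lambda\le2\delta$, where $1/k\le\delta\le\tau$. Put

$$
\kappa=(na\delta^{\gamma-2})^{1/3}=k(k\delta)^{-(2-\gamma)/3}.
$$

Apply (F1) to the average of the conditional laws of the two endpoints, given the shell. If a bracket for $\Lambda$ has widths $H_1,H_2$ at the endpoints, then $f$ varies within it by at most $|\zeta|\min\{2,(H_1+H_2)/\delta\}$. The shell has probability at most $a(2\delta)^\gamma$. Hence (F2) applies with a constant $\beta$ and

$$
H(\epsilon)\le C\kappa^{3/2}n^{-1/2}/\epsilon .
$$

On the subclass $V\le V_0$, where $\kappa\le V_0\le2n$, we may take $s^2=CV_0/n$. With $t=\kappa$, the bound in (F2) is at most

$$
C\{\kappa^{3/4}V_0^{1/4}+\kappa^{3/2}V_0^{-1/2}+(\kappa V_0)^{1/2}+\kappa\}\le C'(\kappa V_0)^{1/2}.
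$$

Use this for $V_0=\kappa,2\kappa,4\kappa,\ldots$ and $\delta=B/k,2B/k,4B/k,\ldots$. There are $O(\log^2n)$ pairs, and $\kappa$ is always at least a constant times $n^{1/3}$. Thus whp each shell contributes at most $C\{\kappa+(\kappa V)^{1/2}\}$. Summing the geometric series proves the second bound.

For the first bound take $B=1$, and note that $\sum|\zeta|1(\lambda\le1/k)$ has mean and variance at most $Ck$. ∎

Assign the gaps of each unit to finitely many *slots*, with at most one gap per slot. Suppose that slot $j$ satisfies the tail condition of Lemma 1 with $\lambda=d$ and constants $a_j,\gamma_j$. Put $k_*=\sum_j(na_j)^{1/(1+\gamma_j)}$. Under (C1) and (C2) we can take $k_*=O(k_n)$, where $k_n=n^{1/(1+\gamma)}$. From now on $V=\mathsf M(u^2\wedge1)$.

LEMMA 2: *Under (C1), whp the MLE exists, satisfies $\hat\Lambda\in\mathcal L$, and obeys*

$$
\ell(\hat\theta,\hat\Lambda)-\ell(1,\Lambda_0)+V+b^2\sum d+\sum\xi(u-R)_+\le Ck_* .
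$$

*Here $R$ and $C$ depend only on $\tau$ and the exponents $\gamma_j$. In particular, $nb^2=O_p(k_*)$.*

*Proof.* Restrict first to $|b|\le1/2$ and $\Lambda\in\mathcal L$. By (3), the log-likelihood ratio of one gap is

$$
l=\log r-\xi u+(x-d)z+b(d-y)-G,
$$

where

$$
G=\log\frac{\Gamma(1+x)}{\Gamma(1+d)}-(x-d)\psi(1+d)-x\log\theta+bd
$$

is bounded.

The Kullback–Leibler divergence $u-\log r+G$ is the first-order Taylor remainder of $\log\Gamma(x)-x\log\theta$ at $(d,1)$. The Hessian form of this function, evaluated at a vector $(p,q)$, is

$$
\{\psi'(x)-1/x\}p^2+(p-xq/\theta)^2/x .
$$

Since $\psi'(x)>1/x+1/(2x^2)$ and $x\le\tau+1$, this is at least $c(p^2/x^2+xq^2)$. Integrating along the segment gives

$$
u-\log r+G\ge c(u^2\wedge1+db^2). \tag{4}
$$

Let $O=\log_+(1/\xi)$, so that $EO\le1$. For $u>R\ge2$, maximizing over $u$ shows that

$$
\log\{r/(1+R)\}-\xi(u-R)/2\le O .
$$

Put $\chi(u)=(u-R+1)_+\wedge1$. Choose $R$ so large that $R-1-\log R\ge2+\sup|G|$. Use (4) when $u<R-1$, and this choice of $R$ otherwise. With a smaller $c$ we obtain

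$$
\begin{aligned}
l+\tfrac12\xi(u-R)_+\le{}&(1-\xi)(u\wedge R)+(O-EO)\chi(u)+(x-d)z\\
&+b(d-y)-c(u^2\wedge1+db^2).
\end{aligned}
$$

The first three terms on the right have mean zero. They and $u^2\wedge1$ are constant multiples of functions covered by Lemma 1. Sum over the slots and apply the Cauchy–Schwarz inequality. Whp, uniformly on the restricted set,

$$
\begin{aligned}
\ell(\theta,\Lambda)-\ell(1,\Lambda_0)+\tfrac12\sum\xi(u-R)_+\le{}&C\{k_*+(k_*V)^{1/2}\}-cV\\
&+b\sum(d-y)-cb^2\sum d .
\end{aligned}
$$

Also $b\sum(d-y)\le(c/2)b^2\sum d+O_p(1)$. The left side is nonnegative at the restricted maximizer, which therefore satisfies the stated bound.

On the event $T_K=\tau$, a unit's values of $x-d$ add up to $\Lambda(\tau)-\tau$. Since $(x-d)^2\le C(u^2\wedge1)$, it follows that $\{\Lambda(\tau)-\tau\}^2=O(V/n)$. Thus whp neither $|b|\le1/2$ nor $\Lambda(\tau)\le\tau+1$ is active. By strict concavity, the restricted maximizer is the MLE. ∎

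In the rest of parts A–C, the quantities $x,r,u,b$ are evaluated at the MLE. Define

$$
U(g)=\sum\Delta g\,\{\log(\hat\theta y)-\psi(x)\},\qquad\Omega=-U(\Lambda_0).
$$

The optimality conditions are

$$
\hat\theta\sum y=\sum x,\qquad U(\hat\Lambda)=0,\qquad U(g)\le0\ \text{ for nondecreasing }g. \tag{5}
$$

In particular, $\Omega\ge0$. Put

$$
\rho=1/r-1+u\wedge2 .
$$

This equals $u^2/r$ for $r\le3$ and $1+1/r$ for $r>3$, so $\rho\ge0$.

LEMMA 3: *Assume (C1) and (C2). For every Lipschitz $h$,*

$$
\begin{aligned}
&b\sum y-\log(1+b)\sum\Delta h+\mathsf M[\{\psi'(d)\Delta h-1\}(x-d)]\\
&\qquad=\sum_iS_i(h)-U(h)+\sum w\rho+\Theta+F+o_p(k_n),
\end{aligned} \tag{6}
$$

*where $F=\mathsf M(wu)-\sum w(u\wedge2)$. Here $\Theta=O_p(k_n)$, and $\Theta\ge0$ if $h$ is nondecreasing. Moreover, $\Omega+\sum\rho=O_p(k_n)$.*

*Proof.* Put $q=x-d-\Delta h\{\psi(1+x)-\psi(1+d)\}$. The first equation in (5) and the relation $\psi(x)=\psi(1+x)-1/x$ give

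$$
b\sum y-\log(1+b)\sum\Delta h=\sum_iS_i(h)-U(h)+\sum w(1/r-1)+\sum q .
$$

Because $\psi'(d)=d^{-2}+\psi'(1+d)$,

$$
\mathsf Mq=\mathsf M(wu)-\mathsf M[\{\psi'(d)\Delta h-1\}(x-d)]+\Theta,
$$

where

$$
\Theta=\mathsf M[\Delta h\{\psi(1+d)+\psi'(1+d)(x-d)-\psi(1+x)\}].
$$

Concavity of $\psi$ gives the sign of $\Theta$, and Taylor's formula gives $|\Theta|\le CV$. Lemma 1, with $\lambda=\tau$ and any exponent in $(\gamma,2)$, gives $\nu q=o_p(k_n)$. This proves (6).

Next, (5) and convexity of $\log\Gamma(1+x)$ give

$$
\begin{aligned}
\ell(\hat\theta,\hat\Lambda)-\ell(\hat\theta,\Lambda_0)
&=\Omega+\sum\{\log\Gamma(d)-\log\Gamma(x)-\psi(x)(d-x)\}\\
&\ge\Omega+\sum(1/r-1+\log r)\ \ge\ \Omega+c\sum\rho .
\end{aligned}
$$

The left side is $O_p(k_n)$ by Lemma 2, because $\ell(1,\Lambda_0)-\ell(\hat\theta,\Lambda_0)=O_p(n^{1/2}|b|+nb^2)$. ∎

### B. *Proof of Theorem 1*

Put $\delta_n=(\log n/n)^{1/(1+\gamma)}$, and note that $k_n=O(n\delta_n^\gamma)$.

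LEMMA 4: *Under (C1) and (C2), $\mathsf M(u-2)_+=O_p(n\delta_n^\gamma)$.*

*Proof.* Let $\mu$ be the measure defined by $\hat\Lambda$, and let $R'=2R+2$. Gaps with $r\le4R'$ contribute $O(V)$. By (2), gaps with $d\le\delta_n$ contribute $O(n\delta_n^\gamma)$.

Consider a shell $\delta<d\le2\delta$. For each $t$, let $H_t$ consist of the intervals $(s,s']\ni t$ in the shell for which

$$
\max\{\mu(s,t],\ \mu[t,s']\}>2R'\delta .
$$

Every interval $e$ in the shell satisfies

$$
x1(r>4R')\le\int1(e\in H_t)\,\mu(dt)\le x1(r>R').
$$

In the $(s,s')$ plane, $H_t$ is a strip intersected with a union of two rectangles. As $t$, $\mu$ and $\delta$ vary, the sets $H_t\times\{\xi>1\}$ therefore lie in a fixed Vapnik–Chervonenkis class. Apply (F3) in each slot and integrate against $\mu$. Whp, for all shells,

$$
\mathsf M\{r1(r>4R',\ \text{shell})\}\le C\sum r1(r>R',\ \xi>1,\ \text{shell})+C\delta^{-1}\log n .
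$$

Sum over $\delta=\delta_n,2\delta_n,4\delta_n,\ldots$. The first terms total at most $C\sum\xi(u-R)_+=O_p(k_n)$. The second terms total $O(\delta_n^{-1}\log n)=O(n\delta_n^\gamma)$. ∎

Now take $h$ from (C3). Integrating (1) against $d(\hat\Lambda-\Lambda_0)$, which (2) permits, shows that the third term on the left of (6) vanishes. The left side is therefore

$$
nIb+O_p(n^{1/2}|b|+nb^2), \tag{7}
$$

and this remainder is $O_p(k_n)$.

For some $C$, both $C\Lambda_0+h$ and $C\Lambda_0-h$ are nondecreasing. Thus (5) gives $|U(h)|\le C\Omega$. By Lemmas 1, 2 and 4,

$$
F=\mathsf M\{w(u-2)_+\}-\nu\{w(u\wedge2)\}=O_p(n\delta_n^\gamma).
$$

Lemma 3 now gives $nIb=\sum_iS_i(h)+O_p(n\delta_n^\gamma)$. ∎

### C. *Proof of Theorem 2*

In this part $c$ and $C$ depend only on $(\gamma,L,\sigma,\tau)$. Terms written with $O$ or $o$ may depend on the whole design. The function $h$ is the least favourable direction in case (i) and $\Lambda_0$ in case (ii). In both cases $L^{-2}\le w\le L^2$ on every interval.

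Put $m=(n\pi)^{1/(1+\gamma)}$, so that $k=Jm$. Since $\gamma\le1$, we have $n=O(k^2)$.

The left end and the length $d$ of the $j$th periodic gap have joint density at most $C\pi J^\gamma d^{\gamma-1}$. The density is at least $c\pi J^\gamma d^{\gamma-1}$ on all subintervals of $[\sigma,\tau]$ with $d\le d_*:=c/J$. All nonperiodic gaps have length bounded away from zero.

LEMMA 5: *Whp, $\Omega+\sum\rho\ge ck$.*

*Proof.* Put $a_e=\min\{1,(kd_e)^{-1}\}$. The sum $\sum a_e^2$ has mean at most $Ck+O(1)$ and variance $O(k)$. Hence $\sum a_e^2\le Ck$ whp.

Divide $[\sigma,\tau]$ into cells of length $1/k$, ignoring any remainder. Let $g_j(t)$ be the distance from $t$ to the complement of cell $j$, and put

$$
Z_j=\sum\Delta g_j\{\log y-\psi(d)\}=\sum\frac{\Delta g_j}{d}(1-\xi+dz).
$$

For each gap, $\sum_j|\Delta_eg_j|/d_e\le a_e$.

Call a cell *marked* if a gap with length in $[1/k,2/k]$ starts in its middle third. A unit has at most one such gap for a given cell. The density bound therefore shows that it marks the cell with probability at least $c/n$, except for the last few cells. So the number of marked cells has mean at least $ck$. Its variance is $O(k)$ by the Efron–Stein inequality.

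For a marked cell, conditioning on the variable $\xi$ of a marking gap gives

$$
E(|Z_j|\mid\text{times})\ge E|1-\xi|/6 .
$$

Given the times, the Efron–Stein inequality bounds the variance of $\sum_j|Z_j|$ by $C\sum a_e^2$. Hence $\sum_j|Z_j|\ge ck$ whp.

Let $g=\sum_j\operatorname{sign}(Z_j)g_j$. The function $\Lambda_0+g$ is nondecreasing, so (5) gives

$$
\Omega\ge U(g)=\sum_j|Z_j|+\sum\frac{\Delta g}d\Big(\frac1r-1\Big)+\sum\Delta g\{\log\hat\theta+\psi(1+d)-\psi(1+x)\}.
$$

Lemmas 1 and 2 give $\sum(u^2\wedge1)=O_p(k)$, and hence $\sum|x-d|=o_p(n)$. Since $|\Delta g|\le1/k$, the last sum in the display is $o_p(n/k)=o_p(k)$.

The definition of $\rho$ gives $\min\{(1/r-1)^2,|1/r-1|\}\le2\rho$. Therefore, for $0<\epsilon\le1$,

$$
a_e|1/r-1|\le\epsilon a_e^2+2\rho/\epsilon .
$$

It follows that $\Omega+2\sum\rho/\epsilon\ge(c-C\epsilon)k-o_p(k)$. Take $\epsilon$ small. ∎

LEMMA 6: *For every $\epsilon_0>0$ there is $J_0=J_0(\epsilon_0,\gamma,L,\sigma,\tau)$ such that $F\ge-\epsilon_0k$ whp when $J\ge J_0$.*

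*Proof.* **Step 1: an energy bound.** Let $u(s,t)$ be the value of $u$ on the interval $(s,s+t]$. Define

$$
\mathcal E=\iint\{u(s,t)^2\wedge1\}\,t^{\gamma-1}\,ds\,dt,
$$

integrating over subintervals of $[\sigma,\tau]$ with $t\le d_*$.

Apply Lemma 2 with one slot for each of the $J$ periodic gaps. Each adds at most $CmJ^{\gamma/(1+\gamma)}$ to $k_*$. The other slots admit the exponent $3/2$ and add $o(m)$. Thus whp $V\le CkJ^{\gamma/(1+\gamma)}$. The lower density bound gives $V\ge ck^{1+\gamma}\mathcal E$. Consequently

$$
\mathcal E\le C\eta\,m^{-\gamma},\qquad\eta=J^{-\gamma^2/(1+\gamma)}. \tag{8}
$$

**Step 2: telescoping.** Fix a small $D_0>0$, to be chosen after $J$. Call a monitored unit *fine* if $D\le D_0$ and all its $J+1$ times lie in $[\sigma,\tau]$. The union $W$ of its periodic gaps is its *run*. We take $D_0$ small enough that $|W|\le d_*$.

A gap outside these runs either has length bounded below, or belongs to a schedule cut by $\sigma$ or $\tau$. Such a gap occurs with $d\le s$ with probability $O(s^{1+\gamma})$. Lemma 1 with exponent $\gamma+1/2$ shows that these gaps contribute at least $-o_p(k)$ to $F$.

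Within a run, put $\alpha=\min_e w_e/d_e$ and write $w_e=\alpha d_e+w'_e$. Then $w'_e\ge0$ and $\alpha|W|\le L^2J$. The gaps are equal on the original clock, and $\Lambda_0'$ and $h'$ are uniformly continuous. Hence $\sup w'_e\to0$ as $D_0\to0$.

Let $u_W=\sum_{e\subset W}d_eu_e/|W|$. The sum telescopes, so $u_W$ is the value of $u$ on the interval $W$. Jensen's inequality gives

$$
\sum_{e\subset W}w(u\wedge2)\le\alpha|W|(u_W\wedge2)+\sum_{e\subset W}w'(u\wedge2)\le\sum_{e\subset W}wu .
$$

Use the left inequality in the sample and the right one in the mean. With $\zeta=\alpha|W|/(L^2J)\in[0,1]$, we get

$$
F\ge-L^2J\,|\nu\{\zeta(u_W\wedge2)\}|-|\nu\{w'(u\wedge2)\}|-o_p(k). \tag{9}
$$

By Lemma 1, the second absolute value is whp at most $CkJ^{\gamma/(1+\gamma)}\sup w'$. This is below $\epsilon_0k/3$ for small $D_0$. It remains to bound the first absolute value by a small multiple of $m$, with constants independent of $J$ and $D_0$.

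**Step 3: short and long runs.** The left end and the length $t$ of a run have density at most $C\pi t^{\gamma-1}$. Thus (8) gives

$$
\mathsf M(u_W^2\wedge1)\le Cm^{1+\gamma}\mathcal E\le C\eta m. \tag{10}
$$

Fix $B\ge1$. The expected number of runs with $|W|\le1/(Bm)$ is at most $CmB^{-\gamma}$, and whp so is the observed number. By Lemma 1 and (10), runs with $|W|>B/m$ contribute at most $CmB^{-1/6}$.

**Step 4: intermediate runs.** The remaining runs number at most $CmB^\gamma$, in mean and whp. By (10) and the Cauchy–Schwarz inequality, their contribution to $\mathsf M|u_W\wedge2|$ is at most $Cm(B^\gamma\eta)^{1/2}$.

Fix $0<\epsilon<1$. In the sample, intermediate runs with $|u_W|\le\epsilon$ contribute at most $C\epsilon B^\gamma m$. Call the others *bad*.

Divide $[\sigma,\tau]$ into blocks of length $2B/m$. Consider a bad run that does not start in one of the first or last three blocks. If $u_W>\epsilon$, move each of its ends outwards by any amount up to $\epsilon|W|/8$. If $u_W<-\epsilon$, move each end inwards by such an amount. Since $\hat\Lambda$ is nondecreasing, every resulting interval has $|u|\ge\epsilon/2$.

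These intervals start in the same block or an adjacent one, and they contribute at least $c_{B,\epsilon}m^{-1-\gamma}$ to $\mathcal E$. By (8), all bad runs therefore start in a set of at most $C_{B,\epsilon}\eta m+6$ blocks.

Let $N_j$ count the intermediate runs starting in block $j$. These are multinomial counts with means at most $CB^{1+\gamma}$, and their squares have nonpositive covariances. Chebyshev's inequality gives $\sum_jN_j^2\le C_Bm$ whp. By the Cauchy–Schwarz inequality, whp there are at most $C_{B,\epsilon}\eta^{1/2}m$ bad runs.

Collecting the bounds gives, whp,

$$
|\nu\{\zeta(u_W\wedge2)\}|\le m\{C(B^{-\gamma}+B^{-1/6}+\epsilon B^\gamma)+C_{B,\epsilon}\eta^{1/2}\}.
$$

Choose $B$ large, then $\epsilon$ small, then $J_0$ large, so that the right side is at most $\epsilon_0m/(3L^2)$. Substitution in (9) proves the lemma. ∎

We can now prove Theorem 2. The function $h-L^{-2}\Lambda_0$ is nondecreasing, so (5) gives $-U(h)\ge L^{-2}\Omega$. Also $w\ge L^{-2}$ and $\Theta\ge0$. Take $\epsilon_0$ small relative to the constant in Lemma 5. Lemmas 5 and 6 then show that whp the right side of (6) is at least $\sum_iS_i(h)+ck$.

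In case (i), the left side is (7), and Theorem 1 makes its remainder $o_p(k)$.

In case (ii), the left side equals

$$
n\{\Psi(\hat\theta,\hat\Lambda)-\Psi(1,\Lambda_0)\}+O_p(n^{1/2}|b|),
$$

and Lemma 2 makes the remainder $O_p(k^{1/2})$. ∎

### D. *Proof of Theorem 3*

Let $\omega(d)=d\psi'(d)$. The integral formula for $\psi'$ gives $\omega(d)=E\{(\xi/d)/(1-e^{-\xi/d})\}$. So $\omega$ is strictly decreasing, and $1<\omega(3)<\omega(2)<2$.

For small $\eta>0$, put $a=\omega(3-\eta)$ and $h(t)=t/a$. Equation (1) requires the function

$$
M(t)=E\sum_e1(t\in e)\{\omega(d_e)-a\}
$$

to vanish on $(0,3]$. This condition is linear in the design, so we construct a finite measure on inspection schedules and normalize it at the end.

Begin with unit mass of monitored units, and call their contribution $M_0$. Their first inspection time has a bounded subdensity $f$ on $[2,3]$. For $t\in[2,3]$ and some $A_0>0$,

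$$
M_0(t)=\int_t^3\{\omega(s)-a\}f(s)\,ds+A_0\int_0^{1/J}s^{\gamma-1}\{\omega(s)-a\}\min(t-2,s,3-t)\,ds .
$$

Thus $M_0$ is absolutely continuous, constant on $(0,2]$, and zero at 3.

On $[3-2\eta,3]$, the derivative of the first term is $O(\eta)$. If $2\eta\le1/(2J)$, the derivative of the second term there is bounded above by a negative constant independent of $\eta$. Fix $\eta$ so small that $M_0'<0$ almost everywhere on this interval.

We add two types of unit.

- Type A is inspected only at $t$. Its contribution to $M$ jumps at $t$ by $a-\omega(t)$. This is negative for $t<3-\eta$ and positive for $t>3-\eta$.
- Type B is inspected at $t$ and at 3. Its contribution jumps at $t$ by $\omega(3-t)-\omega(t)$, which is positive for $t\in[2,3)$.

Cancel the positive part of $M_0'$, which vanishes outside $[2,3-2\eta]$, with a density of type A units. Cancel the negative part with type B units on $[2,3-\eta/2]$ and type A units on $(3-\eta/2,3)$. In each case the required density is $|M_0'|$ divided by the absolute jump. The jumps used are bounded away from zero, so the added mass is finite.

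The resulting $M$ is constant on $(0,3]$. Its value at 3 comes only from the second gaps of type B units, and is positive. Since $\omega(3)<a$, a suitable positive mass of units inspected only at 3 makes $M$ identically zero.

All added gaps have length at least $\eta/2$. After normalization, the design is $J$-periodic and satisfies (C1)–(C3). Theorem 2(i), with $L=2$, gives the remaining assertions. ∎

### E. *Proofs for Section 4*

*Proof of Corollary 1.* Put $Z_n=(nI)^{-1/2}\sum_iS_i(h)$, which is asymptotically standard normal. By Theorem 2, whp

$$
(nI)^{1/2}(\hat\theta/\theta_0-1)\ge Z_n+c_n .
$$

Here $c_n$ is a positive constant if $\gamma=1$, and $c_n\to\infty$ if $\gamma<1$. This proves the assertion for the Wald bound.

The bootstrap estimator $\theta^*$ is the ordinary MLE of the retained units, whose number is binomial $(n,1/2)$. Theorem 2 applies to them. After reducing $c_n$ by a constant factor if necessary, whp

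$$
(nI)^{1/2}(\theta^*/\theta_0-1)\ge Z_n+(nI)^{-1/2}\sum_i\varepsilon_iS_i(h)+c_n,
$$

where the $\varepsilon_i$ are independent signs. Given the data, the middle term on the right is asymptotically standard normal. With $\Phi$ the normal distribution function, it follows that

$$
P(\theta^*\le\theta_0\mid\text{data})\le\Phi(-Z_n-c_n)+o_p(1).
$$

Hence $p_n\ge1-\Phi(z_\alpha-c_n)-o(1)$. ∎

*Proof of Theorem 4.* We use the original clock. Put $b=\theta/\theta_0-1$, $\|g\|^2=E\sum_e(\Delta g/d)^2$ and

$$
\delta=|b|+\|\Lambda-\Lambda_0\|+\|g-h\| .
$$

On the feasible sets, $r\in[L^{-2},L^2]$ and $|\Delta g|/d\le L^2$. Consider the summands of the log-likelihood ratio, of the criterion in step 2, and of the numerator and denominator in step 3. By (3), each is Lipschitz in $(b,r,\Delta g/d)$, with a constant that has uniformly exponential tails given the times.

The derivatives of the functions in $\mathcal H$ have entropy $O(1/\epsilon)$ in the supremum norm. The argument for a single shell in Lemma 1 therefore applies with $\kappa=n^{1/3}$. Whp, each of these centred sums differs from its value at $(\theta_0,\Lambda_0,h)$ by at most

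$$
C(n^{1/3}+n^{2/3}\delta), \tag{11}
$$

uniformly on the feasible sets.

Inequality (4) holds on every compact range of $\theta$. Together with (11), it gives $|\tilde b|+\|\tilde\Lambda-\Lambda_0\|=O_p(n^{-1/3})$.

By (1), the mean criterion in step 2 at $g$ exceeds its value at $h$ by at least

$$
cn\|g-h\|^2-Cn\|\tilde\Lambda-\Lambda_0\|\,\|g-h\| .
$$

A second use of (11) gives $\|\tilde h-h\|=O_p(n^{-1/3})$.

By Taylor's formula and (1), the numerator in step 3 has mean

$$
\mathsf M[x-(1+b)d+\Delta g\{\log(1+b)+\psi(d)-\psi(x)\}]=-nIb+O(n\delta^2).
$$

At the estimates, the numerator thus equals $\sum_iS_i(h)-nI\tilde b+O_p(n^{1/3})$. The denominator equals $nI+O_p(n^{2/3})$. Substituting these in step 3 proves the theorem. ∎
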